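# The Price of Replacing a Preconditioner by Clipping under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

$Bi^2Clip$ (Lee, Zaheer and Li, 2025) clips every coordinate from above and below at both levels of a nested optimizer. It is meant to do the work of a diagonal preconditioner without storing one, and we ask what this substitution costs. We study diagonal quadratics of condition number $\kappa$ under noise whose $\alpha$-th moment grows with the residual, as it does in least squares. A preconditioner removes all dependence on $\kappa$ there. We prove that the best $Bi^2Clip$ schedule needs

$$\exp\Big(\Theta\Big(\sqrt{\tfrac{\alpha}{\alpha-1}\,\log\kappa\,\log\log\kappa}\Big)\Big)$$

stochastic gradients to halve the error. This is smaller than every power of $\kappa$ and larger than every power of $\log\kappa$. The upper bound uses an explicit schedule fixed in advance. The lower bound allows any number of nodes and local steps, and schedules that know the objective. If the ratio of the upper to the lower threshold is limited to a large constant $r$, the cost rises to $\kappa^{\Theta(1/\log r)}$.

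## 1 Introduction

Adaptive optimizers handle badly scaled models by keeping a learning rate for each coordinate. In distributed training, this state must be stored on every node or communicated. Lee, Zaheer and Li (2025) propose $Bi^2Clip$ as a stateless alternative. It forces the magnitude of each gradient coordinate into an interval $[d,u]$, takes several local steps, and clips the averaged update in the same way. Their experiments show performance close to Adam's. Their theorems establish convergence under heavy-tailed noise, but do not measure any preconditioning effect.

There is a simple reason to expect such an effect. On a diagonal quadratic with exact gradients, suppose every coordinate is within $b$ of its optimum. A sign step of length $b/2$ brings every coordinate within $b/2$, whatever the curvatures are.

Sampling breaks this argument. A step long enough for a flat coordinate also displaces the stiff ones, which raises the residual. In least squares, the noise in every coordinate is proportional to that residual. The signal of the flat coordinate is therefore hidden until the stiff coordinates are repaired, and each repair disturbs coordinates that are stiffer still.

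We ask: **with the best possible schedule, how much of the benefit of a diagonal preconditioner can $Bi^2Clip$ recover?** Our contributions are as follows.

- We give a schedule whose dependence on $\kappa$ is $\kappa^{o(1)}$. The inner clip controls the tails of the noise, and the outer clip handles the scaling.
- We prove a lower bound that matches up to a universal constant in the exponent, including the dependence on the tail index $\alpha$. Local steps do not improve the order of the exponent.
- We show that a bounded ratio $u/d$ makes the cost polynomial in $\kappa$, and we determine the order of that exponent.

## 2 Related Works

**Clipping under Heavy-Tailed Noise.** Further analyses of nested clipping and of $BiClip$ (Sun et al., 2026; Zhao and Liu, 2026) concern asynchrony and communication noise. Noise that grows with the gradient is studied by Faw et al. (2023) and, with heavy tails, by Nekrasova et al. (2026). We borrow two standard devices. One is the truncated mean (Bubeck et al., 2013). The other hides a bias behind a rare spike (Devroye et al., 2016; Koloskova et al., 2023).

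**Preconditioning Effects of Coordinate-wise Methods.** With exact gradients, Das et al. (2024) obtain $\tilde O(\min\{n,\kappa\})$ iterations for a variant of Adam on $n$-dimensional diagonal quadratics. Kunstner et al. (2023) compete with the best diagonal preconditioner up to a factor $\sqrt{2n}$. Both methods keep per-coordinate state. Among stateless methods, sign descent with a constant step needs $\Omega(\sqrt\kappa)$ iterations (Liu et al., 2023, Theorem D.12), and its scaling laws are known in power-law models (Kunstner and Bach, 2025; Kim et al., 2026). For stateless clipping under multiplicative noise, we know of no earlier subpolynomial guarantee and no lower bound in $\kappa$ that covers all schedules.

**Recursive Schedules.** Oymak (2021) and Kelner et al. (2022) interleave long and short gradient steps when the curvatures form a few clusters. Our schedule has the recursive shape of the latter's Big-Step-Little-Step method. Agarwal et al. (2021) use fractal Chebyshev schedules to attain $\sqrt\kappa$, which is optimal for unclipped schedules when the curvatures fill an interval. Clipping lets us treat a whole band of curvatures in logarithmically many steps, so we need no clustering.

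## 3 Problem Formulation

For $0\le d\le u$ with $u>0$, and with $\operatorname{sign}(0)=0$, let

$$BiClip(u,d,g)_j=\operatorname{sign}(g_j)\min\{u,\max\{d,|g_j|\}\}.$$

In a round of $Bi^2Clip$, each of $N$ nodes starts at $z=x_t$ and takes $K$ steps $z\leftarrow z-\eta\,BiClip(u,d,g)$, where $g$ is a minibatch gradient at $z$. With $\Delta_t$ the average of $z-x_t$ over the nodes, the outer step is

$$x_{t+1}=x_t+\tilde\eta\,BiClip(\tilde u,\tilde d,\Delta_t).$$

A *schedule* chooses $\eta,\tilde\eta>0$, the four thresholds, $K$, $N$ and the minibatch size at the start of each round. A *sample* is one stochastic gradient, counted across all nodes and minibatches.

**Assumption 1 (Badly scaled objective).** All nodes share $F(x)=\frac12\sum_{j=1}^n h_j^2(x_j-x_j^*)^2$, with *scales* $h_j\in[1,\sqrt\kappa]$.

We measure error in the norm $\|x\|=\max_j h_j|x_j|$, so that $\|x-x^*\|^2\le 2F(x)\le n\|x-x^*\|^2$.

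**Assumption 2 (Affine $\alpha$-moment).** Fix $\alpha\in(1,2]$. Conditionally on the past, which includes the current hyperparameters, the samples drawn in a local step are independent. A sample at $x$ equals $\nabla F(x)+\xi$, where conditionally

$$\mathbb E\,\xi=0,\qquad (\mathbb E|\xi_j|^\alpha)^{1/\alpha}\le h_j\big(\sigma+\rho\|x-x^*\|\big)\quad\text{for all }j.$$

Throughout, $p=\alpha/(\alpha-1)\ge2$.

Additive noise, as in the analysis of Lee et al., is the case $\rho=0$. Sampling in linear regression produces $\rho>0$. For example, let the features be $h_jZ_j$, with independent centered $Z_j$ of unit variance and fourth moment at most $c$. Let the label noise be independent and centered, with $\alpha$-th moment $\sigma^\alpha$. Then Assumption 2 holds with $\rho=\sqrt{cn}$.

Consider instances with $n\le\kappa$, $\rho=1$, $\sigma=0$ and $\|x_0-x^*\|\le1$. Let $S^*(\kappa)$ be the smallest sample budget with which $Bi^2Clip$ can reach error $1/2$, with probability $1/2$, on each of them. Our bounds hold whether one schedule must serve all instances or the schedule is tuned to the instance.

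Two benchmarks are useful.

- *With a preconditioner.* Clip coordinate $j$ at $12^ph_j$, average, and divide by $h_j^2$. By Lemma 1 below, this halves the error with $O_\alpha(\log n)$ samples for every $\kappa$.
- *Without clipping.* A schedule fixed in advance needs $\Omega(\sqrt\kappa)$ steps even with exact gradients, by the extremal property of Chebyshev polynomials.

## 4 A Recursive Clipping Schedule

Fix integers $s\ge8$ and $m\ge1$, and put $Q=(4/3)^s$. The parameters $U$ and $N$ are set in Theorem 1.

$\mathrm{Round}(H,a)$ denotes one round on $N$ nodes with $K=1$, minibatch size one, and

$$\eta=H^{-2},\quad u=UH^2a,\quad d=0,\qquad \tilde\eta=1,\quad \tilde u=a/2,\quad 0\le\tilde d\le \frac{\tilde u}{32\cdot8^m}.$$

Such a round shrinks a common bound on all coordinates with $h_j\ge H$, and does little harm to the others. It works only when the residual is small, so a recursive call on the stiffer coordinates precedes it.

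**Algorithm 1** (initial error at most $R$, target error $\varepsilon$)

```
for E = R, R/2, R/4, ... while E > ε:
    Sweep(1/4, E)

Sweep(H, A):
    if H > √κ: return
    for k = 0, ..., s:
        a ← (3/4)^k · A
        Sweep(QH, a)
        if k < s: Round(H, a)
```

The algorithm only lists hyperparameters. It uses neither the individual scales nor any gradient statistics.

## 5 Complexity of $Bi^2Clip$

All proofs are in the appendices.

**Theorem 1.** *Let Assumptions 1–2 hold, with $\|x_0-x^*\|\le R$, $0<\varepsilon<R$ and $\beta\in(0,1)$. Suppose $Q^m>4\sqrt\kappa$, and set*

$$T=(s+1)^m\Big\lceil\log_2\frac R\varepsilon\Big\rceil,\quad U=\Big(1600\,Q\big(1+\rho+\tfrac\sigma\varepsilon\big)\Big)^p,\quad N=\Big\lceil400\cdot8^mU\ln\frac{2nT}\beta\Big\rceil .$$

*Then Algorithm 1 uses at most $T$ rounds, and its last iterate has error at most $\varepsilon$ with probability at least $1-\beta$.*

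For suitable $s$ and $m$, the number of samples is $\kappa^{o(1)}(1+\rho+\sigma/\varepsilon)^p$, up to logarithmic factors.

Call an instance *$(T,S)$-hard* if $\rho=1$, $\sigma=0$, $\|x_0-x^*\|=1$, and every schedule has the following property. With probability at least $3/4$, every iterate $x_t$ with $t\le T$ that is computed from at most $S$ samples has error greater than $1/2$. The schedule may depend on $F$ and on the entire past.

**Theorem 2.** *Let $\ell,m\ge2$ and $1\le S\le16^{p\ell}$ be integers, and put $P=16^{\ell+1}$. There is an $(\ell^{(m-2)/3},S)$-hard instance with*

$$\sqrt\kappa\le2SP^{6m+3},\qquad n\le3+(m+1)(\ell+1)PS .$$

The two theorems answer our question.

**Corollary 1.** *For fixed $\alpha\in(1,2]$ and large $\kappa$,*

$$\frac19\ \le\ \frac{\ln S^*(\kappa)}{\sqrt{p\,\ln\kappa\,\ln\ln\kappa}}\ \le\ 1+o(1).$$

Algorithm 1 keeps its lower thresholds very small, and this is necessary. Say that a schedule has *range $r$* if $\min\{u/d,\tilde u/\tilde d\}\le r$ in every round.

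**Theorem 3.** *For every $r\ge1$ and integer $S\ge1$, there is an instance with $n\le5+\log_2r$ and $\kappa\le(41S)^{10+3\log_2r}$ that is $(S,S)$-hard for schedules of range $r$.*

**Corollary 2.** *Fix $\alpha$ and $r\ge256$, and define $S_r^*$ like $S^*$ using only schedules of range $r$. Then*

$$\frac1{10+3\log_2r}-o(1)\ \le\ \frac{\ln S_r^*(\kappa)}{\ln\kappa}\ \le\ \frac{p}{2\lfloor\log_8(r/32)\rfloor}+o(1).$$

**Discussions.** On these problems, the preconditioning effect comes from clipping from above combined with large learning rates. Algorithm 1 needs no clipping from below. A large lower threshold is harmful because it forces a coordinate to move even when its gradient carries no signal. The tuned Avg-$BiClip$ runs of Lee et al. have $u/d$ between $1$ and about $3$, which is the regime of Theorem 3. Theorem 2 counts rounds separately from samples, so spending samples on local steps does not avoid the bound on communication.

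**Other Instantiations and Extensions.** A slightly weaker barrier holds in very low dimension and for every monotone nonlinearity.

**Theorem 4.** *Allow the inner and outer maps to be arbitrary odd nondecreasing functions, applied coordinate-wise and chosen at the start of each round. For all integers $m,S\ge1$, there is a $(2^m-1,S)$-hard instance with $n=m+3$ and $\sqrt\kappa\le512S^2(192S^{1/p})^m$.*

Taking $m=\lfloor\log_2S\rfloor+1$ shows that all such methods need $\exp(\Omega(\sqrt{p\log\kappa}))$ samples, already in dimension $O(\sqrt{p\log\kappa})$. Remark 1 extends Algorithm 1 to non-quadratic objectives with nearly diagonal Hessians.

## 6 Conclusion

Under multiplicative heavy-tailed noise, nested clipping recovers the benefit of a diagonal preconditioner up to a subpolynomial factor, and no schedule removes that factor.

The results are asymptotic, their constants are not intended for practice, and we report no experiments. The lower bounds use $\rho>0$ and a worst-case noise law that may depend on the past. They do not cover purely additive noise, iterate averaging, or hyperparameters that change within a round. The exact constant in Corollary 1 and the complexity for strongly coupled Hessians remain open.

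## Appendix A. Convergence of Algorithm 1

In all appendices we translate so that $x^*=0$.

### A.1 One Round

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent and centered, with $\mathbb E|\xi_i|^\alpha\le v^\alpha$. Let $|\mu|\le u/2$ and $Y_i=BiClip(u,0,\mu+\xi_i)$. With probability at least $1-2e^{-\lambda}$, their mean satisfies*

$$|\bar Y-\mu|\le3v^\alpha u^{1-\alpha}+3u\lambda/N .$$

*Proof.* Clipping changes $\mu+\xi_i$ by at most $|\xi_i|\mathbf 1\{|\xi_i|>u/2\}$, so the bias is at most $2v^\alpha u^{1-\alpha}$. Since $|Y_i-\mu|\le\min\{|\xi_i|,2u\}$, the variance of $Y_i$ is at most $V=(2u)^{2-\alpha}v^\alpha$. Bernstein's inequality bounds $|\bar Y-\mathbb E\bar Y|$ by $\sqrt{2V\lambda/N}+4u\lambda/(3N)$ with the stated probability. Finally, $\sqrt{2V\lambda/N}\le V/(2u)+u\lambda/N$ and $V/(2u)\le v^\alpha u^{1-\alpha}$. ∎

For $h_j<H$, define $\omega_j(H)=(h_j/H)^{\log_Q8}$. Since $Q\ge8$,

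$$h_j/H\le\omega_j(H)\le1,\qquad\omega_j(QH)=\omega_j(H)/8 .$$

If $H\le\sqrt\kappa$, then also $\omega_j(H)\ge8^{-m}$. Put $\lambda=\ln(2nT/\beta)$.

**Lemma 2.** *Let $H\le\sqrt\kappa$ and $Ha\ge\varepsilon/(4Q)$. Suppose that $\|x\|\le2QHa$, and that $|x_j|\le5a/4$ whenever $h_j\ge H$. With probability at least $1-\beta/T$, the output $x^+$ of $\mathrm{Round}(H,a)$ satisfies*

$$|x_j^+|\le\tfrac34a\quad(h_j\ge H),\qquad |x_j^+|\le|x_j|+\tfrac1{32}a\,\omega_j(H)\quad(h_j<H).\tag{1}$$

*Proof.* Fix $j$. Put $h=h_j/H$ and $y=x_j/a$, and measure gradients in units of $H^2a$. The true gradient is then $\mu=h^2y$. The noise has $\alpha$-norm at most $h\Gamma$, where $\Gamma=4Q(1+\rho+\sigma/\varepsilon)$. The inner threshold is $U=(400\Gamma)^p$.

With $\bar g$ the mean of the clipped samples, the update is

$$y^+=y-BiClip(1/2,\tilde d/a,\bar g),\qquad \tilde d/a\le8^{-m}/64 .$$

If $|\mu|\le U/2$, Lemma 1 gives, outside an event of probability $2e^{-\lambda}$,

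$$|\bar g-\mu|\le\tfrac3{400}(h^\alpha+8^{-m}).\tag{2}$$

*Case $h<1$.* Here $|\mu|\le h|y|\le2Q\le U/2$, so (2) gives $|\bar g-\mu|\le\omega_j(H)/64$. Clipping from above multiplies $\bar g$ by some $\gamma\in[0,1]$. Clipping from below changes the result by at most $\omega_j(H)/64$. Hence $|y^+|\le(1-\gamma h^2)|y|+\omega_j(H)/32$.

*Case $h\ge1$.* The step has length at most $1/2$, which settles $|y|\le1/4$. By symmetry, assume $1/4<y\le5/4$. It suffices to show $\bar g\ge y/2$, since then

$$-1/4\le y^+\le\max\{y-1/2,\ y/2\}\le3/4 .$$

If $\mu\le U/2$, then (2) gives $|\bar g-\mu|\le 6h^2/400\le\mu/2$, so $\bar g\ge y/2$.

If $\mu>U/2$, we use the pointwise bound

$$BiClip(U,0,\mu+\xi)\ge\tfrac U2\big(1-3|\xi|/\mu\big),$$

which is checked separately for $|\xi|\le\mu$ and $|\xi|>\mu$. Since $h^2\le4\mu$ and $U\ge(400\Gamma)^2$, we have $\mathbb E|\xi|/\mu\le2\Gamma/\sqrt\mu\le3/400$. Thus $\mathbb E\bar g\ge0.48U$. Outside an event of probability $e^{-\lambda}$, Hoeffding's inequality gives $\bar g\ge0.48U-U\sqrt{2\lambda/N}\ge U/4\ge y/2$.

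A union bound over $j$ completes the proof. ∎

### A.2 The Recursion

**Lemma 3.** *Suppose that at the start of $\mathrm{Sweep}(H,A)$,*

$$|x_j|\le A\quad(h_j\ge H),\qquad h_j\big(|x_j|+\tfrac14A\,\omega_j(H)\big)\le2HA\quad(h_j<H).\tag{3}$$

*Suppose also that (1) holds in every round whose starting point satisfies the two conditions on $x$ in Lemma 2. Then at the end of the call:*

1. *$|x_j|\le A$ whenever $h_j\ge H$;*
2. *$|x_j|$ has grown by at most $A\,\omega_j(H)/4$ whenever $h_j<H$;*
3. *$\|x\|\le2HA$.*

*Proof.* If $H>\sqrt\kappa$, every $h_j$ is below $H$ and the claims follow from (3). Otherwise assume the lemma for $QH$, and write $a_k=(3/4)^kA$.

We show that the following invariant holds before the $k$-th recursive call. Coordinates with $h_j\ge H$ satisfy $|x_j|\le a_k$, and each other $|x_j|$ has grown by at most $\omega_j(H)\sum_{i<k}a_i/16$. This is true for $k=0$.

First we check (3) for $\mathrm{Sweep}(QH,a_k)$. The condition for $h_j\ge QH$ is immediate. For $H\le h_j<QH$, the left side is at most $\frac54QHa_k$. For $h_j<H$, the growth so far plus $a_k\omega_j(QH)/4$ is at most $A\,\omega_j(H)/4$, because $\sum_ia_i\le4A$. The left side is therefore at most $2HA\le2QHa_k$.

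After that call, $\|x\|\le2QHa_k$, and $|x_j|\le5a_k/4$ for all $h_j\ge H$. Each other coordinate has grown by at most a further $a_k\omega_j(H)/32$. If $k<s$, then (1) applies to the next round and restores the invariant. If $k=s$, then $a_s=A/Q$ and the three conclusions follow. ∎

**Proof of Theorem 1.** If $\|x\|\le E$, then (3) holds for $(H,A)=(1/4,E)$, and Lemma 3 gives $\|x\|\le E/2$ after the call.

Only the values $H=Q^i/4$ with $i<m$ can execute rounds. A call makes $s$ rounds and $s+1$ recursive calls, so a top-level call uses at most $(s+1)^m-1$ rounds.

The product $HA$ never decreases along the recursion. Hence every round has $Ha\ge E/(4Q)\ge\varepsilon/(4Q)$. Lemma 2 and a union bound over the rounds finish the proof. ∎

**Remark 1.** Suppose the gradients are deterministic and satisfy $|g_j-h_j^2x_j|\le\nu h_j\|x\|$, with $\nu\le1/(128Q)$. Take $N=1$ and no inner clipping. In the units of Lemma 2 the gradient error is at most $h/64$, which suffices in both cases. This covers exact gradients of any objective whose Hessian has entries $h_jh_kC_{jk}(x)$, where each row of $C-I$ has $\ell_1$-norm at most $\nu$. For small fixed $\nu$ and large $\kappa$, each halving takes $\kappa^{O(\log\log(1/\nu)/\log(1/\nu))}$ rounds.

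## Appendix B. Lower Bounds

### B.1 Removing Local Steps and Randomness

Call $g$ *$\nu$-accurate at $y$* if $|g_j-h_j^2y_j|\le\nu h_j\|y\|$ for all $j$.

The *one-step game* has scales in $[1,\bar h]$ and starts from a point with $\|y_0\|=1$. In each step a player announces an odd nondecreasing map $\phi$. An adversary then reports a $\nu$-accurate $g$, and $y\leftarrow y-\phi(g)$ coordinate-wise.

For a round of the nested method, let $\phi_{\rm in}$ and $\phi_{\rm out}$ be the two maps, learning rates included. Its *round map* is $\phi(g)=\phi_{\rm out}(K\phi_{\rm in}(g))$. A composition of projections onto intervals is again such a projection. So for $Bi^2Clip$,

$$\phi(g)=\operatorname{sign}(g)\min\{\phi_+,\max\{\phi_-,c|g|\}\},\tag{4}$$

with $c,\phi_+>0$, $0\le\phi_-\le\phi_+$ and $\phi_+/\phi_-\le\min\{u/d,\tilde u/\tilde d\}$. Below, $\operatorname{sgn}$ is the sign function with $\operatorname{sgn}(0)=1$.

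**Lemma 4.** *Let $\nu\le S^{-1/p}/16$. Suppose the adversary can keep $\|y_t\|>1/2$ for all $t\le\min\{T,S\}$ against a class of maps. Then there is an instance with two more coordinates and $\sqrt\kappa=2S\bar h/\nu^2$ that is $(T,S)$-hard for schedules whose round maps lie in that class.*

*Proof.* Add coordinates $w_1,w_2$, initially zero, with scales $H_1=2S\bar h/\nu$ and $H_2=H_1/\nu$. Only rounds with $K\le S$ matter, and there are at most $S$ rounds.

*Deterministic reports.* Let the original coordinates equal $y$ at the start of a round, and let $g$ be the adversary's answer to the round map. Put $G=\max_j|g_j|\le2\bar h\|y\|$ and $\delta=\phi_{\rm in}(G)$.

On the original coordinates, report this same $g$ in every local step. The round then maps $y$ to $y-\phi(g)$, as in the game. On the new coordinates, use these rules.

- (a) If $|w_1|\ge\delta/2$ and $|w_2|\ge|w_1|/4$, report $0$ for $w_1$ and the exact gradient for $w_2$.
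- (b) Otherwise report $\operatorname{sgn}(w_i)G_i$, where $G_1=\max\{G,H_1^2|w_1|\}$ and $G_2=\max\{G_1,H_2^2|w_2|\}$.

We claim that $\max_i|w_i|\ge\delta/2$ after every local step. This is clear under (a). Under (b), $|w_i|$ becomes $\big||w_i|-\delta_i\big|$, where $\delta_i=\phi_{\rm in}(G_i)$ and $\delta\le\delta_1\le\delta_2$. If $|w_1|<\delta/2$ or $|w_1|\ge2\delta_1$, the first coordinate proves the claim. Otherwise $|w_2|<|w_1|/4<\delta_1/2$, and the second does.

Next we check accuracy at a local iterate $z=(y',w_1,w_2)$. In the first step $y'=y$. In later steps the claim gives

$$\|y'-y\|\le\bar hS\delta=\nu H_1\delta/2\le\nu\|z\| .$$

Thus $\|y\|\le2\|z\|$, and the error on an original coordinate is at most $3\nu h_j\|z\|$. Under (a), the error on $w_1$ is $H_1^2|w_1|\le4\nu H_1\|z\|$. Under (b), the two errors are at most $G\le2\nu H_1\|z\|$ and $G_1\le H_1\|z\|=\nu H_2\|z\|$. Every report is therefore $4\nu$-accurate.

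*Unbiased samples.* Let $e$ be the error of the report, and put $\pi=1/(4S)$. Each sample is $\nabla F(z)+\zeta e$, with an independent $\zeta$ equal to $1$ with probability $1-\pi$ and to $-(1-\pi)/\pi$ otherwise. Once the second value has occurred or a budget is exceeded, later steps return exact gradients.

We have $\mathbb E\zeta=0$ and $\mathbb E|\zeta|^\alpha\le2\pi^{1-\alpha}$, so the $\alpha$-norm of $\zeta$ is at most $4S^{1/p}$. Since $16\nu S^{1/p}\le1$, Assumption 2 holds with $\rho=1$ and $\sigma=0$. With probability at least $3/4$, the first $S$ samples all have $\zeta=1$. On this event every node follows the deterministic trajectory. ∎

### B.2 Proof of Theorem 2

We play against maps of the form (4). Put

$$\nu=1/P,\qquad Q=P^6,\qquad W=2\cdot7^\ell,\qquad\tau_j=\ell^{(m-j)/3}.$$

*Level* $j\in\{0,\dots,m\}$ consists of the scales $2^iQ^j$ for $0\le i\le\ell$. One coordinate of scale $1$ starts at $1$. Each scale has $WS$ further coordinates, which start at $0$.

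A coordinate receives its exact gradient unless a rule says otherwise. An unused coordinate thus stays at $0$, and we call it *fresh*. The strategy uses at most $W$ fresh coordinates of each scale per step. We write $M$ for the current value of $\|y\|$.

A *seed at level $j$* is a number $G\in(0,\nu Q^jM]$, and its *size* is $\delta=\phi(G)$. The adversary may report any value in $[-G,G]$ to a fresh coordinate of level $j$. The seed is *wide* if $\phi_-\le\delta/2$. In that case, by continuity, a fresh coordinate can be sent to any point of $(\delta/2,\delta]$.

**Lemma 5.** *Given a seed of size $\delta$ at level $j\le m$, the adversary can use fresh coordinates of levels at least $j$ to keep $M\ge Q^j\delta/P$ at the next $\lceil\tau_j\rceil$ iterates. If the seed is wide, it can do so at the next $\lceil\tau_{j-1}\rceil$ iterates. This holds whatever the other coordinates do.*

*Proof.* We use downward induction on $j$. The seed creates a *group* of level-$j$ coordinates, which is then maintained in blocks of steps.

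*Blocks.* The first step of a block is called *active*. At this step, put

$$G'=2^\ell Q^jM,\qquad\delta'=\phi(G'),\qquad\gamma=Q^j\delta'/M .$$

Every exact gradient at level $j$ has magnitude at most $G'$, and the rules below never report more. So no member of the group moves by more than $\delta'$.

Let $k\ge1$ be the least integer with $Q^k\gamma\ge P^3$. If $j+k>m$, the block ends after this step.

Otherwise $G'$ is a seed at level $j+k$. By induction, the adversary keeps the error at least $Q^k\gamma M/P$ at the next $\lceil\tau_{j+k}\rceil$ iterates. Since $Q^k\gamma\ge\max\{P^3,P^6\gamma\}$, the group has norm at most

$$(1+2^\ell\gamma)M\le\nu\cdot Q^k\gamma M/P .$$

At those iterates the adversary can therefore report $0$ to the group, which does not move. These steps complete the block, and the helper coordinates are then abandoned.

Define the *cost* of the block as $\chi=\min\{1,P^3\gamma\}$. Call the active step *large* if $\chi=1$, equivalently $k=1$, and *small* otherwise. A block always has at least $\tau_{j+k}$ steps. If $k\ge2$, then $\chi<Q^{2-k}\le\ell^{(2-k)/3}$. Hence

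$$\text{a block of cost }\chi\text{ has at least }\chi\,\tau_{j+2}\text{ steps.}\tag{5}$$

Run blocks until their total cost first reaches $\ell$. By (5), this takes at least $\ell\tau_{j+2}=\tau_{j-1}$ steps. There are at most $\ell$ large steps, and the total cost is below $\ell+1$. Consequently,

$$\text{a product of factors in }[1-2\chi/P,\ 1+2\chi/P],\text{ one per small step, lies in }[1/2,2].\tag{6}$$

It remains to give rules for the active steps that keep the norm of the group at least $Q^j\delta/P$.

*Wide seed.* At each of the $\ell+1$ scales of level $j$, place a *cluster* of $W$ coordinates at the points $\delta-i\delta/(2W)$, $0\le i<W$.

At a large step, report exact gradients. At scale $h$, the map $y\mapsto y-\phi(h^2y)$ is affine on each of at most seven pieces: the origin and three intervals on either side. Its slopes are $1$ and $1-ch^2$. The values of $h^2$ differ by factors of $4$, so at most one cluster has $|1-ch^2|<1/2$. Discard that cluster. In every other cluster, keep only the points in the most populated piece. At least one seventh of the points remain, and their distances are multiplied by a common factor of at least $1/2$.

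At a small step, consider a cluster of scale $h$ and diameter $D$.

- If $hD\le\nu M$, report the exact gradient of one member to all members. This is $\nu$-accurate and preserves all distances.
- Otherwise report exact gradients. By (6) for the earlier steps, the smallest gap in the cluster is at least $D/(4W)$. This exceeds $M/(P^2Q^j)$, because $4W2^\ell\le P$. Each distance changes by at most $2\delta'$, hence by a relative amount at most $2P^2\gamma=2\chi/P$.

At all times, some cluster therefore retains two points at distance at least $\delta/(4W2^\ell)$. The group has norm at least $Q^j\delta/(8W2^\ell)\ge Q^j\delta/P$, as required.

*Arbitrary seed.* The group is one coordinate of scale $Q^j$, placed at $\delta$. This settles $j=m$, since $\tau_m=1$. For $j<m$, let $b$ be its current magnitude, and use the following rules.

- At a small step, report $0$ if $Q^jb\le\nu M$, and the exact gradient otherwise. The relative change of $b$ is at most $P\gamma=\chi/P^2$.
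- At a large step with $\phi_->\delta'/2$, report the exact gradient, and also report $\nu Q^jM$ to a fresh coordinate of the same scale. Keep the larger of the two coordinates. Its magnitude is at least $\max\{b-\delta',\delta'/2\}\ge b/3$.
- At a large step with $\phi_-\le\delta'/2$, the number $G'$ is a wide seed at level $j+1$. By induction, the error can be kept at least $Q\gamma M/P\ge M$ for $\lceil\tau_j\rceil$ more iterates, and we stop.

Until the last rule is used, (6) gives $b\ge3^{-\ell}\delta/2\ge\delta/P$. The required bound on the error thus holds for at least $\lceil\tau_j\rceil$ iterates in every case. ∎

To prove Theorem 2, treat the initial nonzero coordinate as a one-coordinate group at level $0$, with the rule for small steps above. Run blocks until a large step occurs or the total cost reaches $1$.

While all steps are small, this coordinate has magnitude at least $1-2/P^2>1/2$. If the cost reaches $1$ in this way, at least $\tau_2$ steps have passed, by (5). If a large step comes first, it supplies a seed at level $1$. Lemma 5 then keeps the error above $P^2/2$ for another $\lceil\tau_1\rceil\ge\tau_2$ iterates.

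Thus $\|y_t\|>1/2$ for all $t\le\min\{\tau_2,S\}$. We have $\nu\le S^{-1/p}/16$, $\bar h\le P^{6m+1}$ and $W\le P$. Lemma 4 gives the theorem. ∎

### B.3 Proofs of Theorems 3 and 4

Both proofs use the scales $h_i=Q^i$ for $0\le i\le m$, the starting point $(1,0,\dots,0)$, and a parameter $\theta\in[3,Q]$.

Put $v_i=\theta^i|y_i|$, and let $j$ maximize $v_i$. The adversary reports

$$g_i=0\quad(i<j),\qquad g_i=\operatorname{sgn}(y_i)\max_{j\le l\le i}h_l^2|y_l|\quad(i\ge j).\tag{7}$$

For $i<j$ we have $h_i|y_i|\le(\theta/Q)\|y\|$. For $i>j$ the error is at most $h_{i-1}\|y\|$. So (7) is $(\theta/Q)$-accurate. For $i\ge j$, the step lengths $\delta_i=\phi(|g_i|)$ are nondecreasing in $i$, and $|y_i^+|=\big||y_i|-\delta_i\big|$.

In both proofs, $\nu=S^{-1/p}/16$. Lemma 4 then gives $\sqrt\kappa\le512S^2Q^m$.

**Proof of Theorem 3.** Take $m=1+\lceil\log_2r\rceil$, $\theta=8S$ and $Q=2\theta/\nu$. When $j>0$, change $g_0$ to $-\operatorname{sgn}(y_0)\|y\|/Q$. The report remains $\nu$-accurate, and $|y_0|$ now grows by at least $\phi_-\ge\delta_j/r$.

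Let $w_m=1$ and $w_i=2^{m-1-i}$ for $i<m$. Then $w_0\ge r$, and $w_j=\sum_{i>j}w_i$ for $j<m$. Put $V=\sum_iw_i|y_i|$.

If $j<m$, then $|y_i|\le|y_j|/\theta$ for $i>j$, and so

$$V^+-V\ge-w_j\delta_j+\sum_{i>j}w_i(\delta_j-2|y_i|)\ge-\frac{2w_j|y_j|}\theta\ge-\frac{2V}\theta .$$

If $j=m$, then $V^+-V\ge-\delta_m+w_0\delta_m/r\ge0$.

Hence $V\ge\frac34w_0$ during the first $S$ steps. Since $V\le w_0\|y\|Q/(Q-1)$, it follows that $\|y\|>1/2$. Finally, $Q\le(41S)^{3/2}$ and $512S^2\le(41S)^2$, which give the stated bound on $\kappa$. ∎

**Proof of Theorem 4.** Take $\theta=12$ and $Q=12/\nu=192S^{1/p}$. We use a binary counter, as in the Towers of Hanoi. Define

$$M_{-1}=\tfrac12,\quad M_i=\max\{M_{i-1},v_i\},\quad b_i=\min\Big\{1,\frac{M_i}{M_{i-1}}-1\Big\},\quad\Pi=\sum_{i=0}^m2^{m-i}b_i .$$

Initially $\Pi=2^m$, and $\Pi>0$ implies $\|y\|>1/2$. It suffices to show that $\Pi^+\ge\Pi-1$ whenever $\Pi>0$.

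In that case $M_j=v_j$, the digits $b_i$ with $i>j$ are zero, and those with $i<j$ do not change. Put $\gamma=\delta_j/|y_j|$. Since $v_j^+\ge(1-\gamma)v_j$, the digit $b_j$ drops by at most $\min\{1,2\gamma\}$. We may assume $\gamma>0$.

Let $k\ge1$ be the least integer with $12^k\gamma\ge3$. Then $\min\{1,2\gamma\}\le2^{1-k}$, so digit $j$ lowers $\Pi$ by at most $2^{m-j-k+1}$.

For $i\ge j+k$ we have $12^i\delta_i\ge3v_j$. Therefore

$$v_i^+\ge12^i\delta_i-v_j\ge2\max\{v_j,12^{i-1}\delta_i\}\ge2M_{i-1}^+ ,$$

and $b_i^+=1$. These digits raise $\Pi$ by at least $2^{m-j-k+1}-1$, which proves the claim. ∎

## Appendix C. Proofs of the Corollaries

**Corollary 1.** Write $\Lambda=\sqrt{p\ln\kappa\ln\ln\kappa}$.

For the upper bound, apply Theorem 1 with $R=1$ and $\varepsilon=\beta=1/2$, using $\kappa$ in place of $n$. Choose $s$ so that $\ln Q\sim\Lambda/(2p)$, and take the smallest admissible $m$. Then $m\sim p\ln\kappa/\Lambda$ and $\ln s\sim\frac12\ln\ln\kappa$. Hence

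$$\ln(NT)=(1+o(1))(m\ln s+p\ln Q)=(1+o(1))\Lambda .$$

For the lower bound, apply Theorem 2 with

$$S=\lfloor e^{\Lambda/9}\rfloor,\qquad \ell=\Big\lceil\frac{\ln S}{p\ln16}\Big\rceil,\qquad m=2+\Big\lceil\frac{3\ln S}{\ln\ell}\Big\rceil .$$

Then $\ell^{(m-2)/3}\ge S$, so every run with at most $S$ samples is covered. Moreover, $\ln P\sim(\ln S)/p$ and $\ln\ell\sim\frac12\ln\ln\kappa$, so

$$\ln(2SP^{6m+3})\sim\frac{36\ln^2S}{p\ln\ln\kappa}\sim\frac49\ln\kappa .$$

For large $\kappa$, the hard instance thus has scales below $\sqrt\kappa$ and dimension $\kappa^{o(1)}$. Hence $S^*(\kappa)>S$. ∎

**Corollary 2.** The lower bound follows from Theorem 3. For the upper bound, apply Theorem 1 with $m=\lfloor\log_8(r/32)\rfloor$, $\tilde d=\tilde u/r$, and the smallest admissible $s$. Then $Q=O(\kappa^{1/(2m)})$ and $T=O((\log\kappa)^m)$, so $NT=\kappa^{p/(2m)+o(1)}$. ∎
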